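# From Weak to Strong Solutions of Variational Inequalities and Jointly Convex Games by Contracting the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most complexity bounds for monotone games and variational inequalities concern the weak (Minty) gap. The strong gap, which bounds the players' incentive to deviate, can be as large as its square root. We remove this loss by calling an arbitrary weak solver on nested homothetic copies of the feasible set. For Lipschitz monotone problems on any compact convex set and in any norm, every polynomial complexity bound for the weak gap holds for the strong gap up to a constant factor. Without polynomial growth, the overhead is at most doubly logarithmic. With $K$ calls of relative accuracy $\omega<1/4$, the relative strong gap is at most $(4\omega)^{1-2^{-K}}$, and no deterministic black-box scheme has a better exponent. A variant for solvers that accept a ball constraint bounds the residual. For nonsmooth monotone games with a Lipschitz Nikaido-Isoda function, any online method with square-root regret yields an expected Nikaido-Isoda gap $\varepsilon$ from $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ bounded unbiased subgradients.

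**Keywords.** Generalized Nash equilibrium problem, Nikaido-Isoda function, Minty gap, oracle complexity.

**AMS Subject classification.** 90C33 - 91A10 - 90C60.

## 1 Introduction

We study the cost of finding an approximate solution of a jointly convex generalized Nash equilibrium problem (GNEP); see [9] for a survey. Each of $N$ players controls a block $x_i$ of $x\in\mathbb R^n$ and minimizes a continuous function $\theta_i:\mathbb R^n\to\mathbb R$ that is convex in $x_i$. The players share the constraint $x\in X$.

We fix an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Unless stated otherwise, $X$ is compact and convex, with diameter $D>0$. The Nikaido-Isoda (NI) function and the NI gap are

$$\Psi(x,u)=\sum_{i=1}^N[\theta_i(x)-\theta_i(u_i,x_{-i})],\qquad \psi(x)=\max_{u\in X}\Psi(x,u).$$

The zeros of $\psi$ in $X$ are the normalized Nash equilibria (NNE).

Minimizing $\psi$ is in general a nonconvex problem. Panicucci, Pappalardo and Passacantando [21] combine relaxation steps $x\mapsto x+t(y-x)$ with a regularization of $\psi$ whose scale is changed whenever descent stalls. Under a condition weaker than convexity of $\Psi(\cdot,u)$, they prove global convergence, without a rate.

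A second reformulation is always convex. Let $F(x)=\prod_i\partial_{x_i}\theta_i(x)$. For a compact convex set $Y\subseteq X$, the *weak gap* of $z\in Y$ is

$$\varphi_Y(z)=\sup\{\langle g,z-v\rangle:\ v\in Y,\ g\in F(v)\}\ \ge 0.$$

When $F$ is single valued, the *strong gap* of $x\in X$ is

$$\Gamma(x)=\max_{u\in X}\langle F(x),x-u\rangle .$$

Both definitions make sense for any map $F$, and our statements that do not mention $\psi$ hold for general variational inequalities. We call $F$ $L$-Lipschitz if it is single valued and $\|F(x)-F(y)\|_*\le L\|x-y\|$ on $X$.

Convexity of the costs gives $\psi\le\Gamma$, and monotonicity of $F$ gives $\varphi_X\le\Gamma$. Mirror-prox [19], no-regret methods [14] and many of their descendants bound $\varphi_X$. The players, however, are concerned with $\psi$ or $\Gamma$. For $L$-Lipschitz $F$ and $\varphi_X(x)\le LD^2$, the argument of Minty [18] gives only

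$$\Gamma(x)\le 2\sqrt{LD^2\,\varphi_X(x)}, \tag{1}$$

and the square root cannot be removed, even for $\psi$ (Example 2.5).

This loss has been overcome in several particular settings.

- In Euclidean space, anchoring gives optimal or nearly optimal rates for strong criteria [4, 6, 23].
- Recursive regularization was introduced for stochastic convex minimization in [2] and developed in [5, 11, 16]. See [13] for recent work on stochastic variational inequalities.
- Small gradients of convex functions in non-Euclidean norms are treated in [7, 15].
- For games with linear payoffs, [3] converts guarantees for averages into guarantees for last iterates.

Our aim is one conversion that works for every norm and does not look inside the solver. We apply the relaxation step to the whole feasible set: after computing a weak solution, we contract the set towards it and repeat. The resulting error estimate is additive over the stages and uses no monotonicity.

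The closest earlier idea is recursive regularization, which also proceeds through a sequence of scales. It adds strongly convex terms to the problem. Our subproblems are rescalings of the original one, so the norm need not admit a good regularizer and the solver need not exploit strong monotonicity. Homothetic copies of the feasible set appear in the contracting-point methods of [8] for function values. The doubly exponential schedule of Section 4 is of a kind familiar from batched bandits [22]. To our knowledge, the reduction below and the resulting equivalence of complexities are new.

Section 2 states what is required of the solver and gives examples. Section 3 presents the method and proves that it preserves rates. Section 4 compares the two complexities, proves that the number of calls is optimal, and gives applications.

## 2 Main assumption

A *copy of $X$ of scale* $s\in(0,1]$ is a set $(1-s)c+sX$ with $c\in X$. It is contained in $X$. Our assumption involves constants $A>0$, $a\ge1$ and $b>0$:

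*there is a procedure which, given a copy $Y$ of scale $s$ and an integer $T\ge1$, returns at cost at most $T$ a possibly random point $z\in Y$ with*

$$\mathbb E\,\varphi_Y(z)\le A\,s^a\,T^{-b}. \tag{2}$$

The cost may be any additive resource, such as iterations, samples or communication rounds. The next result shows that a method for the original problem usually provides (2) without modification.

**Proposition 2.1.** *Let $Y=(1-s)c+sX$ and $G(u)=F((1-s)c+su)/s$. If $\varphi^G_X$ is the weak gap of $G$ on $X$, then*

$$\varphi_Y((1-s)c+sz)=s^2\varphi_X^G(z)\qquad\forall\,z\in X .$$

*If $F$ is monotone or $L$-Lipschitz, then so is $G$. If the derivative of $F$ of order $p-1$ is $L_p$-Lipschitz, then that of $G$ is $s^{p-1}L_p$-Lipschitz.*

*Proof.* Substitute $v=(1-s)c+su$ in the definition of $\varphi_Y$. Then $F(v)=sG(u)$, and differences of points are multiplied by $s$. The other claims follow from the same substitution and the chain rule. □

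If $F$ comes from a GNEP, then $G$ comes from the GNEP with costs $\theta_i((1-s)c+su)/s^2$ and the same shared constraint.

**Example 2.1.** Let $F$ be monotone and $L$-Lipschitz. Let $h$ be continuously differentiable and $1$-strongly convex on $X$, and put $\Omega=\max_Xh-\min_Xh$. Mirror-prox has weak gap $O(L\Omega/T)$ after $T$ iterations [19]. Hence (2) holds with $a=2$ and $b=1$. If instead the derivative of order $p-1$ is Lipschitz, the order-$p$ method of [1] has weak gap $O(T^{-(p+1)/2})$, proportional to $L_p$. This gives $a=p+1$ and $b=(p+1)/2$.

**Example 2.2.** Let $X$ be a polytope inside an $\ell_1$-ball of radius $R$. Let $F$ be monotone and $L$-Lipschitz for the Euclidean norm. With $2T$ evaluations, the Steiner-point method of [17] reaches weak gap

$$O\big(LR^2\log(2T)\log(2n)/T^2\big).$$

So (2) holds with $a=b=2$ for all budgets up to a given one, the logarithms being included in $A$.

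**Example 2.3.** If $F=\nabla f$ with $f$ convex, then $\varphi_Y(z)\le f(z)-\min_Yf$. Every minimization method is therefore a weak solver. For instance, let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$ for the $\ell_p$-norm, $2\le p<\infty$. On an $\ell_p$-ball of radius $r$, the Nemirovski-Nesterov method has error at most $C(p)Lr^2/T^{1+2/p}$; see [12, Section 4.1].

Nonsmooth and noisy problems lead to $a=1$. A *sampling oracle with bound $H$* returns, at a query $x$, a vector $\hat g$ with $\|\hat g\|_*\le H$ whose conditional mean lies in $F(x)$. A deterministic online method on $Y$ chooses $x_t\in Y$ from $g_1,\dots,g_{t-1}$. It has *regret* $\mathcal R$ if

$$\sum_{t=1}^T\langle g_t,x_t-v\rangle\le\mathcal R$$

for all $v\in Y$ and all sequences with $\|g_t\|_*\le H$. The following standard argument is taken from [14].

**Proposition 2.2.** *Let $F$ be monotone, and feed an online method with regret $\mathcal R$ with the answers of a sampling oracle at its iterates. Then $z=\frac1T\sum_tx_t$ satisfies $\mathbb E\,\varphi_Y(z)\le3\mathcal R/T$.*

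*Proof.* Let $g_t\in F(x_t)$ be the conditional mean of $\hat g_t$. Let $x_t'$ be the iterates of the same method on the sequence $(g_t-\hat g_t)/2$. For $v\in Y$ and $g\in F(v)$, monotonicity gives

$$\langle g,x_t-v\rangle\le\langle\hat g_t,x_t-v\rangle+\langle g_t-\hat g_t,x_t'-v\rangle+\langle g_t-\hat g_t,x_t-x_t'\rangle .$$

Summed over $t$, the first two terms are at most $\mathcal R$ and $2\mathcal R$. The third does not depend on $v$ and has mean zero. □

**Example 2.4.** An online method on $X$ with regret $B\sqrt T$, transported to a copy of scale $s$, has regret $sB\sqrt T$. For monotone $F$, (2) then holds with $A=3B$, $a=1$ and $b=1/2$.

The last example shows that one weak solution is not enough.

**Example 2.5.** Let $X=[-1,1]^N$ and $\theta_i(x)=m(x)^2/2$, where $m(x)$ is the mean of the coordinates. Then $F$ is monotone and $1$-Lipschitz for the $\ell_\infty$-norm. Take $x=(t,\dots,t)$ with $0<t\le1$ and $N\ge4/t$. We have $\varphi_X(x)=\max_{|m|\le1}m(t-m)=t^2/4$. The deviation $u=(-1,\dots,-1)$ gives

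$$\psi(x)\ge t(1+t)-\frac{(1+t)^2}{2N}\ge\frac t2=\sqrt{\varphi_X(x)}.$$

## 3 Solution method

The method alternates between finding a weak solution on the current set and contracting that set towards it.

**Algorithm**

0. (Initial step) Choose $K\ge1$ and scales $1=s_0>s_1>\dots>s_K>0$. Set $Y_0=X$ and $k=0$.

1. (Weak solution) Call the solver on $Y_k$ and obtain $z^k\in Y_k$.

2. (Contraction) Set $\rho_k=s_{k+1}/s_k$ and
$$Y_{k+1}=(1-\rho_k)z^k+\rho_kY_k .$$
Increase $k$ by one. If $k<K$, go to step 1.

3. (Output) With $\lambda_k=1/s_{k+1}-1/s_k$, return
$$\bar x=\sum_{k<K}\lambda_kz^k\Big/\sum_{k<K}\lambda_k .$$

By convexity the sets $Y_k$ are nested, and $Y_k$ is a copy of $X$ of scale $s_k$. We write

$$w_k=\varphi_{Y_k}(z^k),\qquad W=\sum_{k=0}^{K-1}\frac{w_k}{s_{k+1}} .$$

**Theorem 3.1.** *The following statements hold for arbitrary points $z^k\in Y_k$, without any monotonicity assumption.*

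*(a) If $F$ is $L$-Lipschitz, then*

$$\Gamma(\bar x)\le W+s_KLD^2. \tag{3}$$

*(b) Consider a GNEP, possibly nonsmooth, such that*

$$|\Psi(x,u)-\Psi(x',u)|\le M\|x-x'\|\qquad\forall\,x,x',u\in X. \tag{4}$$

*Then every $x\in Y_K$, and in particular $\bar x$, satisfies $\psi(x)\le W+s_KMD$.*

*Proof.* Fix $u\in Y_0$ and follow it through the contractions:

$$u^0=u,\qquad u^{k+1}=(1-\rho_k)z^k+\rho_ku^k,\qquad v=u^K .$$

Division by $s_{k+1}$ gives $u^{k+1}/s_{k+1}=\lambda_kz^k+u^k/s_k$. Summing over $k$, we obtain

$$\frac v{s_K}=u+\sum_k\lambda_kz^k,\qquad \frac1{s_K}=1+\sum_k\lambda_k .$$

Therefore

$$v-u=\sum_{k=0}^{K-1}\lambda_k(z^k-v). \tag{5}$$

The same relations give $v=(1-s_K)\bar x+s_Ku$. Taking $u=\bar x$ shows that $\bar x\in Y_K$.

The point $v$ belongs to all the sets $Y_k$, so it is an admissible test point at every stage. For $g\in F(v)$, identity (5) yields

$$(1-s_K)\langle g,\bar x-u\rangle=\langle g,v-u\rangle\le\sum_k\lambda_kw_k\le(1-s_K)W. \tag{6}$$

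The last inequality holds because $w_k\ge0$, $\lambda_k=(1-\rho_k)/s_{k+1}$ and $\rho_k\ge s_K$.

(a) Since $\|v-\bar x\|\le s_KD$, (6) implies

$$\langle F(\bar x),\bar x-u\rangle\le\langle F(v),\bar x-u\rangle+s_KLD^2\le W+s_KLD^2 .$$

(b) Convexity of each cost in its own block and (6) give $\Psi(v,u)\le\langle g,v-u\rangle\le W$. If $x\in Y_K$, then $\|x-v\|\le s_KD$. By (4), $\Psi(x,u)\le W+s_KMD$.

In both cases it remains to maximize over $u\in X$. □

For $K=1$, optimizing (3) over $s_1$ gives (1). With more stages, $w_k$ is divided only by the next scale, and by (2) it is already small on its own scale. For $a>1$ the later stages can even be given smaller budgets.

**Theorem 3.2.** *Assume (2), let $s_k=2^{-k}$, and fix an integer $T\ge1$.*

*(a) Suppose $a>1$. Put $\mu=2^{-(a-1)/(2b)}$ and give stage $k$ the budget $T_k=\lceil\mu^kT\rceil$. Then the total cost is at most $T/(1-\mu)+K$, and*

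$$\mathbb E\,W\le\frac{2A}{1-2^{-(a-1)/2}}\,T^{-b}.$$

*In particular, if $F$ is $L$-Lipschitz and $K=T$, the cost is $O(T)$ and*

$$\mathbb E\,\Gamma(\bar x)\le O(AT^{-b})+2^{-T}LD^2,$$

*with constants depending only on $a$ and $b$.*

*(b) Suppose $a=1$ and give each stage the budget $T$. Then the total cost is at most $KT$, and $\mathbb E\,W\le2KAT^{-b}$.*

*Proof.* Apply (2) conditionally on the preceding stages. In case (a),

$$\frac{\mathbb E\,w_k}{s_{k+1}}\le2^{k+1}A\,2^{-ak}(\mu^kT)^{-b}=2AT^{-b}\,2^{-(a-1)k/2}.$$

We sum this geometric series, use $T_k\le\mu^kT+1$ for the cost, and apply (3). In case (b), each of the $K$ terms is at most $2AT^{-b}$. □

These schedules require no knowledge of $A$, $L$ or $D$ beyond what the solver itself needs.

The same idea controls a more demanding measure, which also makes sense when $X$ is unbounded. With $N_X$ denoting the normal cone, the *residual* is

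$$\operatorname{res}(x)=\min\{\|F(x)+\nu\|_*:\ \nu\in N_X(x)\}.$$

Given $c^0\in X$ and $R>0$, let $B_0$ be the closed ball with centre $c^0$ and radius $2R$. We now contract the ball:

$$Y_k=X\cap B_k,\qquad z^k\in Y_k,\qquad B_{k+1}=(1-\rho_k)z^k+\rho_kB_k. \tag{7}$$

The balls are nested. The ball $B_k$ has radius $2Rs_k$, and its centre $c^k$ lies in $X$ by convexity. We define $w_k$ and $W$ as before. Finally, we take an estimate $\hat F$ of $F(c^K)$ and return

$$\hat x\in\arg\min_{y\in X}\Big[\langle\hat F,y\rangle+\frac L2\|y-c^K\|^2\Big]. \tag{8}$$

**Theorem 3.3.** *Let $X$ be closed and convex, and let $F$ be monotone and $L$-Lipschitz, $L>0$. Suppose that some $x^*\in X$ has $\operatorname{res}(x^*)=0$ and $\|x^*-c^0\|\le R$. Then, with $\eta=\|\hat F-F(c^K)\|_*$,*

$$\operatorname{res}(\hat x)\le\frac{4W}R+12LRs_K+5\eta .$$

*If the solver satisfies (2) on the sets $X\cap B_k$ with $s=s_k$, the bounds on $\mathbb E\,W$ and on the cost in Theorem 3.2 remain valid.*

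*Proof.* We first show that $Y_K$ contains a point with small residual. The variational inequality of the continuous map $F$ on the compact convex set $Y_K$ has a solution $v$. Since $X$ meets the interior of $B_K$, we have $N_{Y_K}(v)=N_X(v)+N_{B_K}(v)$. So there is $\nu\in N_X(v)$ such that, with $g=F(v)+\nu$, the point $v$ minimizes $\langle g,\cdot\rangle$ over $B_K$.

Let $u\in B_0$ be the point sent to $v$ by the $K$ contractions. Their composition is a homothety with positive ratio, so $u$ minimizes $\langle g,\cdot\rangle$ over $B_0$. This ball contains the ball of radius $R$ about $x^*$, whence

$$\langle g,u\rangle\le\langle g,x^*\rangle-R\|g\|_* .$$

Moreover,

$$\langle g,v-x^*\rangle\ge\langle F(v),v-x^*\rangle\ge\langle F(x^*),v-x^*\rangle\ge0 .$$

Identity (5) still holds, and $\langle\nu,z^k-v\rangle\le0$. Consequently

$$R\|g\|_*\le\langle g,v-u\rangle\le\sum_k\lambda_k\langle F(v),z^k-v\rangle\le W. \tag{9}$$

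We now pass from $v$ to $\hat x$. Put $r=2Rs_K$ and $d=\|\hat x-c^K\|$. By (9), $\|\hat F+\nu\|_*\le W/R+Lr+\eta$. Comparing $\hat x$ with $v$ in (8) and using $\langle\nu,v-\hat x\rangle\ge0$, we get

$$\frac L2(d^2-r^2)\le\langle\hat F+\nu,v-\hat x\rangle\le\Big(\frac WR+Lr+\eta\Big)(d+r).$$

Thus $Ld\le2W/R+3Lr+2\eta$.

The optimality condition for (8) provides $\hat\nu\in N_X(\hat x)$ with $\|\hat F+\hat\nu\|_*=Ld$. Since $\|F(\hat x)-\hat F\|_*\le Ld+\eta$, we conclude that

$$\operatorname{res}(\hat x)\le2Ld+\eta\le4W/R+6Lr+5\eta .$$

The last assertion follows from the computation in Theorem 3.2. □

**Remark 3.1.** *Theorem 3.1 needs no monotonicity, but the solvers of Section 2 do. Monotone games include the differentiable games in which every $\Psi(\cdot,u)$ is convex, considered in [21, Proposition 2.1]. Indeed, the monotone map $(\nabla_x\Psi,-\nabla_u\Psi)$ equals $(F,F)$ on the diagonal. We claim no rate for the nonmonotone games that [21] also covers.*

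## 4 Complexity results

We first determine how much can be gained from a given number of calls. For an $L$-Lipschitz map, a solver has *relative accuracy* $\omega$ if on each copy $Y$ of scale $s$ it returns $z\in Y$ with $\mathbb E\,\varphi_Y(z)\le\omega L(sD)^2$.

**Theorem 4.1.** *(a) Let $F$ be $L$-Lipschitz, $0<\omega<1/4$ and $K\ge1$. With $K$ calls to a solver of relative accuracy $\omega$ and suitable scales, the Algorithm gives*

$$\mathbb E\,\Gamma(\bar x)\le(4\omega)^{1-2^{-K}}LD^2 .$$

*(b) Let $X=[0,1]$, $L=1$, $K\ge1$ and $0<\omega\le4^{-2^K}$. Consider any deterministic scheme with $K$ adaptive steps, each of which either calls a solver on a subinterval or evaluates $F$ at a point. There are a monotone $1$-Lipschitz map $F$ and solver answers of relative accuracy $\omega$ for which the output $x\in X$ satisfies*

$$\Gamma(x)\ge\tfrac1{32}\,\omega^{1-2^{-K}} .$$

*Proof.* (a) Put $q=(4\omega)^{2^{-K}}<1$ and $s_k=2^{-k}q^{2^k-1}$. Then

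$$\frac{\omega s_k^2}{s_{k+1}}=2^{-k-1}\,\frac{4\omega}q,\qquad s_K=2^{-K}\,\frac{4\omega}q .$$

These $K+1$ terms add up to $4\omega/q$, and (3) gives the claim.

(b) Put

$$\tau=\omega^{2^{-K}}\le\frac14,\qquad\delta=\frac{\omega}{8\tau},\qquad\ell_k=\frac12\tau^{2^k-1}.$$

A direct calculation gives

$$\ell_{k+1}\le\frac{\ell_k}4,\qquad\delta\ell_{k+1}=\frac{\omega\ell_k^2}4,\qquad\ell_K=4\delta. \tag{10}$$

We use the maps $F_t(x)=\max\{-\delta,\min\{\delta,x-t\}\}$. For an interval $Y$, the projection $z_t$ of $t$ onto $Y$ satisfies $F_t(v)(z_t-v)\le0$ for all $v\in Y$, so its weak gap is zero.

Starting from $I_0=[1/4,3/4]$, we construct nested closed intervals $I_k$ of length $\ell_k$ such that the first $k$ answers are valid for every $F_t$ with $t\in I_k$. There are three cases for the next step.

*Case 1. The solver is called on $Y$ with $|Y|\le\ell_k/2$.* On one side of $Y$ there is a part of $I_k$ of length at least $\ell_k/4$. Choose $I_{k+1}$ in that part and return the endpoint of $Y$ on that side. It equals $z_t$ for every $t\in I_{k+1}$.

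*Case 2. The solver is called on $Y$ with $|Y|>\ell_k/2$.* Choose any $I_{k+1}\subseteq I_k$ of length $\ell_{k+1}$ and any $t'\in I_{k+1}$, and return $z_{t'}$. For $t\in I_{k+1}$ and $v\in Y$, (10) gives

$$F_t(v)(z_{t'}-v)\le\delta|z_{t'}-z_t|\le\delta\ell_{k+1}\le\omega|Y|^2 .$$

*Case 3. The map is evaluated at $y$.* The interval $[y-\delta,y+\delta]$ has length at most $\ell_k/2$. Choose $I_{k+1}$ on one side of it, as in Case 1. Then $F_t(y)$ is the same for all $t\in I_{k+1}$, and we return this value.

After $K$ steps there is $t\in I_K$ with $|x-t|\ge2\delta$. If $x>t$, then $\Gamma(x)=\delta x\ge\delta/4$. If $x<t$, then $\Gamma(x)=\delta(1-x)\ge\delta/4$. This is the stated bound. □

Thus one, two and three calls give the exponents $1/2$, $3/4$ and $7/8$. For any fixed $C\ge8$, the number of steps that a deterministic black-box scheme needs in the worst case to guarantee $\Gamma\le C\omega LD^2$ is $\log_2\log_2(1/\omega)+O(1)$.

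We next compare the two problems themselves. Fix $X$, the norm and $L>0$. Let $T_{\rm w}(\varepsilon)$ be the least number of evaluations of $F$ on $X$ with which some algorithm guarantees expected weak gap at most $\varepsilon LD^2$ for all monotone $L$-Lipschitz maps. Define $T_{\rm s}(\varepsilon)$ in the same way for the strong gap. Either both quantities refer to deterministic algorithms, or both refer to randomized ones.

**Theorem 4.2.** *For every compact convex set, every norm and every $0<\varepsilon<1/4$,*

$$T_{\rm w}(\varepsilon)\le T_{\rm s}(\varepsilon),\qquad T_{\rm s}(8\varepsilon)\le\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil\,T_{\rm w}(\varepsilon).$$

*If $T_{\rm w}(\varepsilon)\le C\varepsilon^{-\beta}$ for all $\varepsilon\in(0,1)$, with $\beta>0$, then on the same range*

$$T_{\rm s}(\varepsilon)\le\frac{14^\beta}{1-2^{-\beta/2}}\,C\varepsilon^{-\beta}.$$

*Proof.* The first inequality follows from $\varphi_X\le\Gamma$. By Proposition 2.1, $T_{\rm w}(\omega)$ evaluations give relative accuracy $\omega$ on any copy.

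For the second inequality, apply Theorem 4.1(a) with $\omega=\varepsilon$ and $K=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Then $(4\varepsilon)^{2^{-K}}\ge1/2$, so the bound is at most $8\varepsilon LD^2$.

For the last claim, take $s_k=2^{-k}$ and $K=\lceil\log_2(2/\varepsilon)\rceil$. Solve stage $k$ with relative accuracy $\omega_k=2^{k/2}\varepsilon/14<1$. By (3),

$$\frac{\mathbb E\,\Gamma(\bar x)}{LD^2}\le\frac\varepsilon7\sum_{k\ge0}2^{-k/2}+\frac\varepsilon2\le\varepsilon .$$

The cost is at most $\sum_kC\omega_k^{-\beta}$, which gives the stated bound. □

The constants in Theorem 4.2 do not depend on the set, the norm or the dimension. We close with four applications.

**Example 4.1 (polytopes in an $\ell_1$-ball).** In the setting of Example 2.2, Theorem 3.2(a) gives

$$\Gamma(\bar x)=O\big(LR^2\log(2T)\log(2n)/T^2\big)$$

with $O(T)$ evaluations. For a GNEP the same bound holds for $\psi(\bar x)$. Combining [17] with (1) gives only the order $1/T$. The exponent $2$ is optimal for deterministic methods on the $\ell_1$-ball in high dimension, because $\varphi_X\le\Gamma$ and [17] proves the corresponding lower bound for $\varphi_X$. The rates of Example 2.1 transfer to $\Gamma$ in the same way.

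**Example 4.2 (nonsmooth games with noisy feedback).** Consider a monotone GNEP satisfying (4). Suppose that we have a sampling oracle and an online method on $X$ with regret $B\sqrt T$. For $0<\varepsilon\le MD$, take

$$K=\lceil\log_2(2MD/\varepsilon)\rceil,\qquad T=\lceil(12KB/\varepsilon)^2\rceil .$$

Example 2.4 and Theorems 3.1(b) and 3.2(b) give

$$\mathbb E\max_{x\in Y_K}\psi(x)\le\frac{6KB}{\sqrt T}+2^{-K}MD\le\varepsilon$$

with $O(K+K^3B^2/\varepsilon^2)$ samples. No differentiability is needed, and $M$ enters only through a logarithm. Using a single weak solution gives a bound of order $\varepsilon^{-4}$. The power $\varepsilon^{-2}$ is necessary already for one player [20]; we do not claim that the logarithmic factor is optimal.

If $X$ is a product, the scheme is uncoupled. Each player runs an online method on his own set, averages his own plays, and halves that set about the average. The horizon is fixed in advance, and the guarantee concerns the profiles in $Y_K$.

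**Example 4.3 (residuals in $\ell_p$).** Under the assumptions of Theorem 3.3 for the $\ell_p$-norm, $1<p\le2$, run mirror-prox on $X\cap B_k$ with $h=\|\cdot-c^k\|_p^2/(2(p-1))$. Then $A=O(LR^2/(p-1))$, $a=2$ and $b=1$. With $O(T)$ evaluations we obtain

$$\operatorname{res}(\hat x)=O\Big(\frac{LR}{(p-1)T}\Big).$$

For $X=\mathbb R^n$, $F=\nabla f$ and $2\le p<\infty$, the solver of Example 2.3 gives $\|\nabla f(\hat x)\|_*\le C'(p)LR/T^{1+2/p}$. Neither bound contains a logarithmic factor.

**Example 4.4 (well-supported equilibria).** Consider the zero-sum game with matrix $P\in[-1,1]^{m\times m}$, $m\ge2$. Here $X$ is a product of two simplices and $F(x_1,x_2)=(Px_2,-P^\top x_1)$. For the $\ell_1$-norm we may take $L=1$ and $R=4$.

A normal vector to a simplex is constant on the support of the point and no larger elsewhere. Hence $\operatorname{res}(x)\le\varepsilon/2$ implies that every pure strategy used with positive probability is within $\varepsilon$ of a best response. In other words, $x$ is an $\varepsilon$-well-supported equilibrium.

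Drawing one row according to $x_1$ and one column according to $x_2$ is a sampling oracle with bound $1$ that reads $2m$ entries. On $X\cap B_k$, mirror descent with the function $h$ of Example 4.3 and $p=1+1/\log(2m)$ has regret $O(s_k\sqrt{T\log m})$. If $\hat F$ is the average of $T$ samples, Hoeffding's inequality gives $\mathbb E\,\eta=O(\sqrt{\log m/T})$. Proposition 2.2 and Theorem 3.3 therefore yield

$$\mathbb E\operatorname{res}(\hat x)=O\big(K\sqrt{\log m/T}+2^{-K}\big).$$

By Markov's inequality, for $0<\varepsilon\le1/2$ we find an $\varepsilon$-well-supported equilibrium with probability at least $9/10$ after reading

$$O\big(m\log m\;\varepsilon^{-2}\log^3(1/\varepsilon)\big)$$

entries. The bound of Fearnley and Savani [10] is $O(m\log m\;\varepsilon^{-4})$.
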